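\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{fullpage}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sop}{\mathcal{S}}
\newcommand{\Snet}{\widehat{\mathcal{S}}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\A}{\bm{A}}
\newcommand{\At}{\widetilde{\bm{A}}}
\newcommand{\D}{\bm{D}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\btau}{\bm{\tau}}
\newcommand{\Cst}{C_{\mathrm{stab}}}
\newcommand{\CAt}{C_{\widetilde A}}

\begin{document}

\title{A Direct Proof of the Generalization Error Estimate for\\
Variationally Mimetic Operator Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The variationally mimetic operator network (VarMiON) of Patel, Ray,
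Abdelmalik, Hughes and Oberai approximates the solution operator of an elliptic
partial differential equation. Their main theorem bounds its error by a sum of
solver, covering, training and quadrature errors. Their proof passes through
three lemmas and a global stability theorem for the network. We show that the
estimate follows by taking norms in a single identity, without establishing
global stability. The argument needs no additional hypotheses, and its explicit
constants are no larger than the original ones. It also gives a sharper bound,
which is attained by an example satisfying the assumptions of the theorem, and
it carries over to the two VarMiON architectures for nonlinear problems.
\end{abstract}

\section{Introduction}

An operator network learns the map from the data of a partial differential
equation (PDE) to its solution. During training it sees finitely many inputs,
each at finitely many sensors, together with labels computed by an inexact
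solver. An error analysis has to explain what this limited information
guarantees for an input that the network has never seen.

Patel, Ray, Abdelmalik, Hughes and Oberai \cite{patel} answered this question
for the VarMiON, a network they modeled on the Galerkin solution of an elliptic
problem. Their main result \cite[Theorem 4.2]{patel} is a deterministic bound
that holds for every admissible input. To prove it, they split the error into
four parts and develop estimates for these separately. The longest step is a
stability theorem for the network \cite[Theorem 4.1]{patel}, which compares two
arbitrary inputs, one linear branch at a time. Three lemmas handle the trunk
and the passage between discrete and continuous norms.

Comparing a test input with a nearby training input is a familiar device. It
underlies the robustness bounds of Xu and Mannor \cite{xu}, and it is close in
spirit to the sampling inequalities surveyed in \cite{rieger}. Mishra and
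Molinaro \cite{mishra} combined PDE stability with quadrature estimates to
control the error of physics-informed networks by their training error.
Probabilistic generalization bounds for DeepONets were proved in
\cite{lanthaler}. Later work on the VarMiON includes an extension to transient
viscous flows \cite{rinaldi} and a Petrov--Galerkin variant \cite{charles}. The
error estimate for that variant concerns fixed PDE coefficients and is stated
in terms of learned weighting functions, so it does not contain the theorem
considered here. We know of no earlier proof of this theorem other than the one
in \cite{patel}.

In this note we ask how much of that proof is needed. We retain its comparison
with a nearby training sample and its elementary quadrature and product-rule
estimates. The simplification comes from how they are used: we sum the linear
branches before estimating anything, and expand the network only about the
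training sample. This has three consequences.
\begin{enumerate}
\item The proof reduces to one identity and the bounds for its terms. No
auxiliary theorem or lemma is required. In particular, the argument applies to
networks for which the global stability theorem is false.
\item The theorem is recovered in full, with constants no larger than those of
\cite{patel}. The sensitivity of one branch is no longer multiplied by the
quadrature weights of another.
\item All the inequalities leading to our sharper bound can be equalities at
once, so none of its terms can be dropped under these assumptions.
\end{enumerate}

Sections \ref{sec:pde} and \ref{sec:net} recall the problem and the network.
Section \ref{sec:err} contains the assumptions, the theorem with its proof, and
the example of equality. Section \ref{sec:nl} treats the nonlinear
architectures, and Section \ref{sec:con} concludes.

\section{PDE model and training data}\label{sec:pde}

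Consider a second-order elliptic problem on a bounded domain
$\Omega\subset\R^d$ with piecewise smooth boundary. It has a source $f$, a
material parameter $\theta$, a flux $\eta$ on the boundary part $\Gamma_\eta$,
and zero Dirichlet data on the remaining part $\Gamma_g$. We assume that there
is a unique $u\in H^1_g=\{w\in H^1(\Omega): w|_{\Gamma_g}=0\}$ with
\[
a(w,u;\theta)=(w,f)+(w,\eta)_{\Gamma_\eta}\qquad\forall\, w\in H^1_g ,
\]
where $a$ is the bilinear form of the problem. We collect the data as
\[
v=(v_1,v_2,v_3)=(f,\theta,\eta)\in\X=\X_1\times\X_2\times\X_3
\]
and write $u=\Sop(v)$. The training set consists of inputs $v^1,\dots,v^J\in\X$
and numerical approximations $u^h_j$ of $\Sop(v^j)$. As in \cite{patel},
functions that are evaluated at points are taken to be continuous.

Throughout, $\|\cdot\|$ is the $L^2$ norm over the domain of the function in
question, and $|\cdot|$ is the Euclidean norm of a vector or the spectral norm
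of a matrix.

\section{The operator network}\label{sec:net}

The input $v_i$ is observed at $k_i$ sensors. For $f$ and $\theta$ these are
$k_1=k_2=k$ points of $\Omega$, and for $\eta$ they are $k_3=k'$ points of
$\Gamma_\eta$. A hat on a function denotes its vector of sensor values. The
trained VarMiON has two linear branches $\A\in\R^{p\times k}$ and
$\At\in\R^{p\times k'}$, a nonlinear branch $\D$ with values in
$\R^{p\times p}$, and a trunk $\btau:\Omega\to\R^p$. Its prediction is
\begin{equation}\label{eq:net}
\Snet(v)=\btau^\top\D(\hat v_2)\,\Z(v),\qquad
\Z(v)=\A\hat v_1+\At\hat v_3 .
\end{equation}
Here $\Z(v)$ plays the role of the load vector, and $\D$ that of the inverse
stiffness matrix. Given output nodes $x_1,\dots,x_L$ with weights $w_l$, the
residual and the loss of the $j$-th sample are
\[
e_j=u^h_j-\Snet(v^j),\qquad \Pi_j=\sum_{l=1}^L w_l\,e_j(x_l)^2 .
\]

\section{Error analysis}\label{sec:err}

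The quantity to be estimated is the generalization error
$\Er(v)=\|\Sop(v)-\Snet(v)\|$, for an arbitrary $v\in\X$.

\subsection{Assumptions and constants}

The six assumptions below follow, in order, from the six hypotheses of
\cite[Theorem 4.2]{patel} and the output quadrature rule fixed there. We allow
non-strict inequalities and omit the compactness of $\X$.

\begin{assumption}[Stability of the PDE]\label{a:pde}
$\|\Sop(v)-\Sop(v')\|\le\Cst\sum_{i=1}^3\|v_i-v_i'\|$ for all $v,v'\in\X$.
\end{assumption}

\begin{assumption}[Solver error]\label{a:solver}
$\|\Sop(v^j)-u^h_j\|\le C_h\epsilon_h$ for all $j$.
\end{assumption}

\begin{assumption}[Covering]\label{a:cover}
Each $v\in\X$ has an index $j$ with $\|v^j_i-v_i\|\le\epsilon_s$ for $i=1,2,3$.
\end{assumption}

\begin{assumption}[Training]\label{a:train}
For all $j$, we have $\Pi_j\le\epsilon_t$ and
$\big|\Pi_j-\|e_j\|^2\big|\le\delta_0:=c_0L^{-\gamma}$.
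\end{assumption}

\begin{assumption}[Network and data bounds]\label{a:net}
We have $|\A|\le C_A$, $|\At|\le\CAt$ and $\int_\Omega|\btau|^2\le C_\tau^2$.
The map $\D$ is $L_D$-Lipschitz on $\{\hat\theta:\theta\in\X_2\}$. The functions
in $\X_1,\X_2,\X_3$ are bounded in absolute value by $B_1,B_2,B_3$,
respectively.
\end{assumption}

\begin{assumption}[Sensor quadrature]\label{a:sensor}
The sensors of the $i$-th input carry positive weights $w_{im}$ such that,
whenever $g$ is a difference of two elements of $\X_i$,
\[
\Big|\sum_{m=1}^{k_i}w_{im}\,(\hat g)_m^2-\|g\|^2\Big|
\le\delta_i:=c_ik_i^{-\alpha_i},
\qquad \alpha_1=\alpha_2=\alpha,\quad\alpha_3=\alpha'.
\]
\end{assumption}

Our $C_h,c_0,c_1,c_2,c_3$ are the constants denoted in \cite{patel} by
$\mathcal C_{h,\mathbb S}$, $\mathcal C_{Q,\mathbb S}$,
$\widehat{\mathcal C}_{Q,\mathcal F}$, $\widehat{\mathcal C}_{Q,\mathcal T}$,
$\widehat{\mathcal C}_{b,Q,\mathcal N}$. Set
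\[
\omega_i=\big(\min_m w_{im}\big)^{-1/2},\qquad
M_D=\max_{1\le j\le J}|\D(\hat v^j_2)|,\qquad
M_Z=\sup_{v\in\X}|\Z(v)| .
\]
The last quantity is finite because the data are bounded. To the three inputs
we attach the constants
\begin{equation}\label{eq:lambda}
\lambda_1=C_\tau M_DC_A\,\omega_1,\qquad
\lambda_2=C_\tau L_DM_Z\,\omega_2,\qquad
\lambda_3=C_\tau M_D\CAt\,\omega_3 .
\end{equation}

\subsection{Generalization error}

The estimate \eqref{eq:main} below is the theorem of Patel et al.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a:pde}--\ref{a:sensor}, every $v\in\X$ satisfies
\begin{equation}\label{eq:sharp}
\Er(v)\le 3\Cst\epsilon_s+C_h\epsilon_h+\sqrt{\epsilon_t+\delta_0}
+\sum_{i=1}^3\lambda_i\sqrt{\epsilon_s^2+\delta_i}.
\end{equation}
In particular,
\begin{equation}\label{eq:main}
\Er(v)\le C_h\epsilon_h+\overline C_S\,\epsilon_s+\sqrt{\epsilon_t}
+\overline C_Q\left(\frac1{k^{\alpha/2}}+\frac1{(k')^{\alpha'/2}}
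+\frac1{L^{\gamma/2}}\right),
\end{equation}
where
\begin{equation}\label{eq:const}
\overline C_S=3\Cst+\lambda_1+\lambda_2+\lambda_3,\qquad
\overline C_Q=\max\big\{\lambda_1\sqrt{c_1}+\lambda_2\sqrt{c_2},\;
\lambda_3\sqrt{c_3},\;\sqrt{c_0}\big\}.
\end{equation}
\end{theorem}

\begin{proof}
Choose $j$ by Assumption \ref{a:cover}, and put $g=v^j-v$ and
$\D_j=\D(\hat v^j_2)$. Since $\Z(v^j)-\Z(v)=\A\hat g_1+\At\hat g_3$, we have
the identity
\begin{equation}\label{eq:id}
\begin{aligned}
\Sop(v)-\Snet(v)={}&\big[\Sop(v)-\Sop(v^j)\big]+\big[\Sop(v^j)-u^h_j\big]+e_j\\
&+\btau^\top\Big[\D_j\big(\A\hat g_1+\At\hat g_3\big)
+\big(\D_j-\D(\hat v_2)\big)\Z(v)\Big].
\end{aligned}
\end{equation}
By Assumptions \ref{a:pde}--\ref{a:train}, the first three terms on the right
have norms at most $3\Cst\epsilon_s$, $C_h\epsilon_h$ and
$\sqrt{\epsilon_t+\delta_0}$. By the Cauchy--Schwarz inequality in $\R^p$ and
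Assumption \ref{a:net}, the last term has norm at most
\[
C_\tau\big(M_DC_A|\hat g_1|+M_D\CAt|\hat g_3|+L_DM_Z|\hat g_2|\big)
=\sum_{i=1}^3\lambda_i\,\frac{|\hat g_i|}{\omega_i}.
\]
Assumption \ref{a:sensor} gives
\[
\frac{|\hat g_i|^2}{\omega_i^2}\le\sum_m w_{im}(\hat g_i)_m^2
\le\|g_i\|^2+\delta_i\le\epsilon_s^2+\delta_i .
\]
This proves \eqref{eq:sharp}, and $\sqrt{a+b}\le\sqrt a+\sqrt b$ turns it into
\eqref{eq:main}.
\end{proof}

Three remarks relate this result to the original.
\begin{itemize}
\item \emph{The original constants are recovered.} Fix any $\theta_0\in\X_2$.
Since $|\hat v_i|\le\sqrt{k_i}\,B_i$, Assumption \ref{a:net} gives
\[
M_Z\le\sqrt k\,B_1C_A+\sqrt{k'}\,B_3\CAt,\qquad
M_D\le C_D:=|\D(\hat\theta_0)|+2L_D\sqrt k\,B_2 .
\]
The stability constant of \cite{patel} is
$\widehat C=2\max\{\widehat C_1,\widehat C_2\}$, where\footnote{In the arXiv
version of \cite{patel}, the formula for $C_D$ has $B_2^2$ in place of $B_2$. We
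read this as a misprint, since the derivation there gives $B_2$.}
\[
\widehat C_1=C_AC_\tau\max\{L_D\sqrt k\,B_1,\,C_D\},\qquad
\widehat C_2=\CAt C_\tau\max\{L_D\sqrt{k'}\,B_3,\,C_D\}.
\]
Thus $\lambda_1\le\omega_1\widehat C_1$,
$\lambda_2\le\omega_2(\widehat C_1+\widehat C_2)$ and
$\lambda_3\le\omega_3\widehat C_2$, so that $\lambda_i\le\omega_i\widehat C$ for
each $i$. Replacing $\lambda_i$ by $\omega_i\widehat C$ in \eqref{eq:const}
produces exactly the constants of \cite{patel}. In particular, we have
introduced no further dependence on the training set or the sensors.

\item \emph{Global stability of the network is not used.} The proof applies the
Lipschitz bound for $\D$ only between a test input and the training input
chosen for it. The theorem therefore remains true when the bound is assumed
only for such pairs. This allows $\D$, and hence the network, to be
discontinuous away from the training inputs, in which case the conclusion of
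\cite[Theorem 4.1]{patel} fails.

\item \emph{The branches remain separate.} The covering constant in
\cite{patel} is at least $4\omega_1\widehat C_2\ge
4(\omega_1/\omega_3)\lambda_3$, whereas the boundary branch contributes only
$\lambda_3$ to \eqref{eq:const}. If each rule has equal weights summing to the
measure of its domain, then $\omega_1/\omega_3$ is proportional to
$\sqrt{k/k'}$. On an $n\times n$ sensor grid this factor grows like $\sqrt n$.
\end{itemize}

\subsection{Sharpness of the estimate}

The proof used nothing about the map $\Sop$ and the labels beyond the six
assumptions. At this level of generality, \eqref{eq:sharp} can be an equality.
The following example is not needed for Theorem \ref{thm:main}.

\begin{proposition}\label{prop:sharp}
Prescribe positive values of $\Cst,C_h,C_A,\CAt,C_\tau,L_D,M_D$, of
$\epsilon_h,\epsilon_s,\epsilon_t$, and of $\delta_0,\dots,\delta_3$. Then there
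are a set $\X$, a map $\Sop:\X\to L^2(\Omega)$, a training set and a VarMiON
that satisfy Assumptions \ref{a:pde}--\ref{a:sensor} with these values, and for
which \eqref{eq:sharp} is an equality at some $v\in\X$.
\end{proposition}

\begin{proof}
Let $\Omega$ be the unit square and $\Gamma_\eta$ one of its sides. Take
$J=L=k=k'=p=1$ and all weights equal to $1$. Write
$r_0=\sqrt{\epsilon_t+\delta_0}$ and $r_i=\sqrt{\epsilon_s^2+\delta_i}$ for
$i=1,2,3$. A value at one point places no restriction on the positive $L^2$
norm of a continuous function. We can therefore choose bounded continuous
functions $g_i$, on the domain of the $i$-th input, and $\varphi$, on $\Omega$,
with
\[
\|g_i\|=\epsilon_s,\qquad \hat g_i=r_i,\qquad
\|\varphi\|=1,\qquad \varphi(x_1)=\sqrt{\epsilon_t}/r_0 .
\]
Set $\X_i=\{0,g_i\}$, $v^1=0$, $u^h_1=-r_0\varphi$ and
\[
\Sop(v)=-\Big(r_0+C_h\epsilon_h+\Cst\sum_{i=1}^3\|v_i\|\Big)\varphi .
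\]
For the network take $\A=C_A$, $\At=\CAt$, $\btau=C_\tau\varphi$ and
$\D(t)=M_D+L_Dt$. Then $e_1=-r_0\varphi$, so $\Pi_1=\epsilon_t$ and
$\|e_1\|^2=\epsilon_t+\delta_0$. Also $\hat g_i^2-\|g_i\|^2=\delta_i$. This
verifies Assumptions \ref{a:train} and \ref{a:sensor}. Assumption \ref{a:pde}
follows from the reverse triangle inequality, and the others hold by
construction.

Finally, $M_Z=C_Ar_1+\CAt r_3$. At $v=(g_1,g_2,g_3)$ we obtain
\[
\Snet(v)=C_\tau(M_D+L_Dr_2)M_Z\,\varphi
=\Big(\sum_{i=1}^3\lambda_ir_i\Big)\varphi,\qquad
\Sop(v)=-(r_0+C_h\epsilon_h+3\Cst\epsilon_s)\varphi .
\]
The norm of the difference is the right-hand side of \eqref{eq:sharp}.
\end{proof}

The map $\Sop$ in this example does not come from the problem of Section
\ref{sec:pde}. Better estimates that use further properties of a particular PDE
are not excluded.

\section{Extension to the nonlinear architectures}\label{sec:nl}

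For nonlinear equations, \cite[Section 5]{patel} takes the three inputs
$v_1,v_2,v_3$ to be the source, the Neumann data and the Dirichlet data. The
network is $\Snet(v)=\btau^\top\bm\beta(\Z(v))$ with
$\Z(v)=\sum_{i=1}^3\A_i\hat v_i$. Given a sub-network
$\mathcal N:\R^p\to\R^p$, the two choices proposed there are
\[
\bm\beta(z)=\mathcal N(z)\quad\text{(VarMiON)},\qquad
\bm\beta(z)=\mathcal N(z)\odot z\quad\text{(VarMiON-c)},
\]
where $\odot$ is the entrywise product. The error analysis in \cite{patel} does
not cover these networks. In our proof only the last term of \eqref{eq:id}
changes.

\begin{corollary}
Let Assumptions \ref{a:pde}--\ref{a:train} and \ref{a:sensor} hold for the
nonlinear problem, with each input having its own $k_i$ and $\alpha_i$. Suppose
that $\int_\Omega|\btau|^2\le C_\tau^2$, that $M_Z<\infty$, and that
$\mathcal N$ is $L_N$-Lipschitz on $\Z(\X)$. Then \eqref{eq:sharp} holds with
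$\lambda_i=C_\tau\kappa|\A_i|\omega_i$. Here $\kappa=L_N$ for the VarMiON, and
$\kappa=\max_j|\mathcal N(\Z(v^j))|+L_NM_Z$ for the VarMiON-c.
\end{corollary}

\begin{proof}
Put $z=\Z(v)$ and $z'=\Z(v^j)$. The last term of \eqref{eq:id} becomes
$\btau^\top[\bm\beta(z')-\bm\beta(z)]$, and
\[
|\bm\beta(z')-\bm\beta(z)|\le\kappa|z'-z|
\le\kappa\sum_{i=1}^3|\A_i|\,|\hat g_i| .
\]
For the VarMiON the first inequality is the hypothesis on $\mathcal N$. For the
VarMiON-c it follows from $|a\odot b|\le|a||b|$ and
\[
\bm\beta(z')-\bm\beta(z)=\mathcal N(z')\odot(z'-z)
+\big(\mathcal N(z')-\mathcal N(z)\big)\odot z .
\]
Hence the term has norm at most $\sum_i\lambda_i|\hat g_i|/\omega_i$, and the
proof of Theorem \ref{thm:main} concludes as before.
\end{proof}

\section{Conclusions}\label{sec:con}

The generalization error estimate of \cite{patel} follows from the identity
\eqref{eq:id}, which expands the error about one training sample. This makes
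the global stability theorem for the network unnecessary, gives constants no
larger than the original ones, and leads to a bound that can be attained.

As in \cite{patel}, the result is conditional on the stability of the PDE, on
successful training and on the quadrature bounds. In particular, $c_0$ depends
on the residuals of the trained network, and Assumption \ref{a:pde} has to be
checked for each equation. Proposition \ref{prop:sharp} shows that removing any
term from \eqref{eq:sharp} would require information beyond these assumptions.

\end{document}
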